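# Playing the knapsack game on uniform instances: defeat probability, integrality gap and the size of the Pareto curve

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone games; Random knapsack; Sahni algorithm; Integrality gap; Pareto-optimal solutions; Poisson approximation

**Abstract.** Two players solve the same random knapsack instance with Sahni's approximation scheme, and the weaker one raises his strength after every defeat. We compute the limit learning curve of this monotone game when the weights and profits of the $n$ objects are independent and uniform on $[0,1]$, and the capacity is $\beta n$ with $\beta\in(0,1/2)$ fixed. For strengths asymptotic to $a_B\ln^2 n$ and $a_A\ln^2 n$, with $0<a_B\le a_A$, the probability of a tie tends to $\exp\big(-\frac{3}{8\pi^2}(1/a_B-1/a_A)\big)$. The proof rests on a Poisson limit for the nearly optimal fillings. The same description of the instance gives sharp results on two classical quantities of this model. For the integrality gap, known to be of order $\ln^2 n/n$, we obtain the leading constant and a central limit theorem. For the expected number of Pareto-optimal fillings we obtain $(\pi^2/9+o(1))\,n^2/\ln n$. This disproves the conjecture of Beier and Vöcking that the number is $\Theta(n^2)$.

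## 1. Introduction

A learner often knows that more effort cannot hurt, without knowing how much it will help. Apolloni, Bassis, Gaito, Malchiodi and Zoppis [1] modeled this condition as a monotone game between Alice and Bob (A and B for short). Their leading example is built on the approximation scheme of Sahni [2].

**Knapsack game.** *A and B receive a sequence of independent random knapsack instances.*

- *Each player solves every instance with Sahni's algorithm, whose integer parameter is the player's strength.*
- *B loses a contest if his filling is less profitable than A's.*
- *A keeps her strength $\gamma_A$ fixed. B starts from $\gamma_B=0$ and adds one unit after each defeat.*
- *B wants to bring his defeat probability down to a threshold $\varepsilon$.*

The central object of the game is the defeat probability as a function of the strengths. It is left unknown in [1], which gives a distribution-free bound on the number of contests, linear in the number $n$ of objects. We compute it, as $n\to\infty$, in the standard random model: independent uniform weights and profits, and capacity $\beta n$ with $\beta\in(0,1/2)$ fixed.

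A tie requires the two algorithms to return exactly the same filling. Approximation guarantees therefore do not decide the game, and we have to find out what the best fillings look like. This leads to three results on uniform instances.

1. **The game** (Theorem 7 and Corollary 8). The relevant scale of strength is $\ln^2 n$. With strength $a\ln^2 n$, Sahni's algorithm is exact with probability tending to $e^{-3/(8\pi^2a)}$, whatever $\beta$ is. If $\gamma_A/\ln^2n$ has a positive or infinite limit, the number of contests B needs is asymptotic to an explicit multiple of $\ln^2 n$.

2. **The integrality gap** (Theorem 6). The fractional optimum exceeds the integer one by an amount that is asymptotic in probability to
$$\frac{3}{2\pi^2\min\{1,\sqrt{6\beta}\}}\cdot\frac{\ln^2 n}{n}$$
and has Gaussian fluctuations.

3. **The Pareto curve** (Theorem 11). The expected number of fillings that are optimal for some capacity is $(\pi^2/9+o(1))\,n^2/\ln n$.

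The least strength that solves an instance exactly is used to grade instances in experiments on human problem solving [3]. We know of no earlier determination of its order or its limit law on random instances.

The other two quantities have a long history. Lueker [4] proved that the expected gap is $O(\ln^2n/n)$. Goldberg and Marchetti-Spaccamela [5] showed that this order is right, and Beier and Vöcking [6] built their analysis of core algorithms on such estimates. The number of Pareto-optimal fillings governs the exact algorithm of Nemhauser and Ullmann [7]. On uniform instances its expectation was bounded by $O(n^3)$ in [8] and by $O(n^2)$ in [9]. A quadratic lower bound holds when the weights are chosen adversarially [8]. On the basis of experiments, Beier and Vöcking [10] conjectured that $\Theta(n^2)$ is the true order for uniform instances too. Theorem 11 shows that it is not.

Several of our tools have precedents. Describing a solution by the reduced costs of the objects it exchanges is common to [4–6], and such exchanges are counted in [11,12] to bound branch-and-bound trees. We weight them with the product measure used for random partitions into distinct parts [13]. The picture of the best solutions as a Poisson process comes from number partitioning [14,15].

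Section 2 reduces an instance to a Poisson model. Section 3 finds the best fillings of that model and derives the law of the gap. Section 4 solves the game, Section 5 counts the Pareto-optimal fillings, and Section 6 lists what remains open.

## 2. The probabilistic framework

Throughout the paper
$$L=\ln n,\qquad \theta=\frac{3L}{\pi^2},\qquad c_0=\frac{3}{8\pi^2}.$$
The letter $c$ denotes positive constants that may change from line to line. "With high probability" (w.h.p.) means with probability tending to 1. The symbols $O_P$ and $o_P$ denote orders in probability. Ties between the weights or profits of distinct sets, or between the efficiencies of distinct objects, have probability zero and are ignored.

### 2.1. Instances and players

**Definition 1.** A *uniform instance* of load $\beta\in(0,1/2)$ consists of a capacity $b=\beta n$ and of $n$ objects whose weight–profit pairs $(w_i,z_i)$ are independent and uniform on $[0,1]^2$. A *filling* is a set $U$ of objects, with total weight $w(U)$ and total profit $z(U)$. It is *feasible* if $w(U)\le b$. The *efficiency* of object $i$ is $z_i/w_i$.

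Sahni's algorithm with strength $\gamma$ tries every feasible set of at most $\gamma$ objects as a *seed*. It completes each seed by scanning the other objects in decreasing order of efficiency and inserting those that fit. It returns the best filling found. The scan may either stop at the first object that does not fit or skip it. Our results hold for both versions.

### 2.2. Looking at an instance from its break object

Insert the objects in decreasing order of efficiency. The first one that does not fit is the *break object*. Let $r$ be its efficiency and $U_0$ the set of its predecessors. The fractional optimum is $z_{\rm LP}=z(U_0)+r(b-w(U_0))$. Put
$$\omega=\omega(r)=\min\{1,1/r\},\qquad N=\frac{nr\omega^2}{\theta},\qquad s=\frac{b-w(U_0)}{\omega}.$$

We give each object a *sign* $\sigma_i$, equal to $-1$ on $U_0$ and to $+1$ elsewhere, a *size* $x_i$ and a *cost* $y_i$:
$$x_i=\frac{w_i}{\omega},\qquad y_i=\frac{n\omega}{\theta}\,|z_i-rw_i|.$$
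The break object has sign $+1$, cost $0$ and a size $x_*$ with $0\le s<x_*\le1$.

A filling $U$ is described by its *exchange* $S=U\triangle U_0$. Write $X(S)=\sum_{i\in S}\sigma_ix_i$ and $Y(S)=\sum_{i\in S}y_i$. From $z(U)=rw(U)+\sum_{i\in U}(z_i-rw_i)$ we get, for every filling,
$$b-w(U)=\omega\,(s-X(S)),\qquad z_{\rm LP}-z(U)=\frac{\theta}{n\omega}\,\Gamma(S),\tag{1}$$
where
$$\Gamma(S)=Y(S)+N\,(s-X(S))$$
is the *loss* of $S$. The knapsack problem thus asks to minimize $\Gamma(S)$ subject to $X(S)\le s$.

The *core* $\Pi$ is the set of triples $(\sigma_i,x_i,y_i)$ with $y_i\le L^2$, the break object excluded.

**Definition 2.** In the *local model* at slope $r$, the pair $(x_*,s)$ has density $3x_*$ on $\{0<s<x_*<1\}$. The core is an independent Poisson process on $\{\pm1\}\times[0,1]\times[0,L^2]$, with intensity $\theta\,dx\,dy$ for each sign. The objects are the points of the core and the break object.

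**Lemma 3.**

*(i) Fix $r\in[L^{-2},L^2]$. The core that $n-1$ independent uniform objects form with respect to $r$ is within total variation distance $O(n^{-1/2})$ of the Poisson core, uniformly in $r$.*

*(ii) Let $J\ge0$ be a function of the capacity and of the set of objects. Then*
$$\mathrm E\int_0^{\sum_i w_i}J\,db=n\int_0^\infty\frac{\omega^3}{3}\,\mathrm E_rJ\;dr .$$
*Under $\mathrm E_r$ the break object has efficiency $r$, the pair $(x_*,s)$ has density $3x_*$, the other $n-1$ objects are independent and uniform, and $b=w(U_0)+\omega s$.*

*(iii) Let $r_0$ solve $\int_{r_0}^\infty\frac{\omega^3}{3}dr=\beta$, so that $\omega_0:=\omega(r_0)=\min\{1,\sqrt{6\beta}\}$. In a uniform instance of load $\beta$, the law of $(r,x_*,s,\Pi)$ is within total variation distance $o(1)$ of the local model at slope $r_0+\rho/\sqrt n$. Here $\rho$ is an independent centered Gaussian variable of fixed variance.*

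**Proof.** (i) The core consists of the objects in the strip $|z-rw|\le\tau$, where $\tau=\theta L^2/(n\omega)\le L^5/n$. The part of the strip inside the unit square differs from the part with $0\le w\le\omega$ by an area of at most $2\tau^2/r$. On the latter part, $n\,dw\,dz$ becomes $\theta\,dx\,dy$ for each sign. The area involved is $O(L^3/n)$, and this also bounds the error made in replacing the binomial number of points by a Poisson one.

(ii) Object $i$ is the break object exactly when $b$ exceeds the weight of the more efficient objects by an amount in $[0,w_i)$. Sum over $i$ and use $dw\,dz\,db=\omega^3x_*\,dr\,dx_*\,ds$.

(iii) Fix $\rho$ and put $r=r_0+\rho/\sqrt n$. Among $n-1$ uniform objects, let $W$ be the total weight of those of efficiency above $r$. Condition on their core, which w.h.p. has at most $L^4$ points. Then $W$ is a constant of size $O(L^4)$ plus a sum of $n-O(L^4)$ independent identically distributed terms. Each term has an atom at $0$ and, with probability bounded away from zero, a bounded density on $[0,1]$.

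The conditional mean of $W$ is $b-\sqrt n\,\rho\omega_0^3/3+o(\sqrt n)$. Its conditional variance is $(v_0+o(1))n$ for a constant $v_0>0$. Discard the exponentially unlikely event that fewer than two terms are nonzero. What is left has an integrable characteristic function, so the usual Fourier proof of the local limit theorem applies. The remaining density $g(\cdot\mid\Pi)$ therefore satisfies
$$\sqrt n\,g(b-\omega s\mid\Pi)\to\varphi(\rho\omega_0^3/3),$$
where $\varphi$ is the centered normal density of variance $v_0$.

Take as reference measure the product of $d\rho$, of $3x_*\,dx_*\,ds$ and of the law of the core in (i). By the change of variables in (ii), the law of $(\rho,x_*,s,\Pi)$ dominates the measure with density $\frac{\omega^3}{3}\sqrt n\,g(b-\omega s\mid\Pi)$. This density tends to $\frac{\omega_0^3}{3}\varphi(\rho\omega_0^3/3)$, which has integral 1. Scheffé's argument gives convergence in total variation, and (i) completes the proof. □

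### 2.3. Weighting the exchanges

In the local model, let $\mathcal E$ be the $\sigma$-field of the signs and costs. Given $\mathcal E$, the sizes of the core objects are independent and uniform on $[0,1]$. Define
$$p(y)=\frac1{1+e^y},\qquad p_i=p(y_i),\qquad Z=\prod_i(1+e^{-y_i}),\qquad G(S)=\frac{e^{-Y(S)}}{Z}.$$
Under the probability measure $G$, the objects belong to $S$ independently, with probabilities $p_i$.

We use the following integrals over $(0,\infty)$:
$$\int\ln(1+e^{-y})=\int yp=\frac{\pi^2}{12},\qquad\int p=\ln2,\qquad\int p(1-p)=\frac12,$$
$$\int y^2p(1-p)=\frac{\pi^2}{6},\qquad\int\ln^2(1+e^{-y})=\frac{\zeta(3)}4 .$$
Campbell's formula gives, up to terms $O(1)$,
$$\mathrm E\ln Z=\mathrm E\sum_i p_iy_i=\frac L2,\qquad \mathrm E\sum_i p_i=2\theta\ln2,\qquad \mathrm E\sum_i p_i(1-p_i)=\theta.\tag{2}$$
Each of these Poisson sums has bounded terms and variance $O(L)$. By Bernstein's inequality, any such sum lies within $L^{0.6}$ of its mean, except with probability $O(e^{-cL^{0.2}})$.

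This explains the value of $\theta$. It spreads $G$ over $n^{1+o(1)}$ exchanges, which is the number needed for one of them to leave only about $1/n$ of the capacity unused.

## 3. Locating the best exchanges

Until Theorem 6 we work in the local model, with $0<s<x_*<1$ fixed and $r\to r_0$. Then $n/N=\theta\max\{r,1/r\}$ is of order $L$. Limits of probabilities obtained in this setting transfer to uniform instances by Lemma 3(iii) and dominated convergence.

Sahni's algorithm has difficulty in removing very efficient objects. Within $U_0$, efficiency increases with $y_i/x_i$. For $a\in(0,\infty)$ we therefore put $T_a=2aL^2/\theta$ and
$$F_a=\{i:\sigma_i=-1,\ y_i>T_ax_i\},\qquad F_\infty=\emptyset.$$
For $a\in(0,\infty]$ let
$$m_a=\min\{\Gamma(S):X(S)\le s,\ S\cap F_a=\emptyset\},\qquad D_a=\prod_{i\in F_a}(1-p_i).$$
Campbell's formula gives
$$\mathrm E\sum_{i\in F_a}p_i=\theta\int_0^{L^2}p(y)\min\{1,y/T_a\}\,dy\to\frac{c_0}{a}.\tag{3}$$
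In the same way $\sum_{F_a}(1+y_i^2)e^{-y_i}=O_P(1)$. In particular $1/D_a=O_P(1)$.

Put $\Gamma_0=L-\ln Z$. For a fixed real $t$, let $I_S(t)$ be the indicator that $X(S)\le s$ and $\Gamma(S)\le\Gamma_0+t$. This event says that $X(S)$ falls in a window, possibly empty, ending at $s$. Since $Ze^{\Gamma_0}=n$, the length of the window is
$$\ell_S=\frac{(\Gamma_0+t-Y(S))_+}{N}=\frac nN\,G(S)\,\phi(Y(S)-\Gamma_0),\qquad \phi(y)=(t-y)_+e^y.\tag{4}$$
The function $\phi$ is bounded. Its Fourier transform satisfies $\hat\phi(0)=e^t$ and $|\hat\phi(\xi)|=e^t/(1+\xi^2)$. Also $\ell_S=O(L/N)$.

If $S$ contains a core object, then $X(S)$ has density at most 1 given $\mathcal E$. If it contains none, $I_S(t)=0$ for large $n$. Hence (4) gives, for every $\mathcal E$-measurable family $\mathcal F$ of exchanges,
$$\sum_{S\in\mathcal F}\mathrm E[I_S(t)\mid\mathcal E]=O(L)\,G(\mathcal F).\tag{5}$$

Two typical exchanges share a constant fraction of their objects, so the indicators are strongly dependent. We deal with this by fixing most of the sizes. Let
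$$H=\{i:\sigma_i=+1,\ y_i>\tfrac23\ln L\},$$
and let $\mathcal M$ be generated by $\mathcal E$ and the sizes of the objects outside $H$. Then w.h.p. $\sum_Hp_i\ge cL^{1/3}$, while
$$\sum_{i\in H}p_i^2=O_P(L^{-1/3}).\tag{6}$$
So a typical exchange has many objects in $H$, but two typical exchanges share none of them. Let $\mathcal S=\{S:|S\cap H|\ge2\}$. By Chernoff's bound, w.h.p. $G(\mathcal S)\ge1-e^{-cL^{1/3}}$. By (5), w.h.p. $I_S(t)=0$ for all $S\notin\mathcal S$.

**Lemma 4.** *There are uniformly bounded $\mathcal M$-measurable variables $\kappa>0$, not depending on $a$ or $t$, such that $1/\kappa=O_P(1)$ and*
$$\sum_{S\in\mathcal S,\ S\cap F_a=\emptyset}\mathrm E[I_S(t)\mid\mathcal M]=\kappa D_ae^t+o_P(1).\tag{7}$$
*Moreover,*
$$\sup_{v\in\mathbb R}\sum_SG(S)\,\phi(Y(S\setminus H)-v)=O_P(L^{-1/2}).\tag{8}$$

**Proof.** Let $\psi(\xi,\eta)$ be the product of $|1-p_j+p_je^{\mathrm i(\xi y_j+\eta x_j)}|$ over the core objects with $\sigma_j=+1$ and $y_j\le1$. For large $n$ these objects are outside $H\cup F_a$. They have $p_j(1-p_j)\ge1/6$, so each factor is at most $1-\frac16(1-\cos(\xi y_j+\eta x_j))$. The Poisson generating functional gives
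$$\mathrm E\psi\le\exp\Big(-\frac\theta6\int_{[0,1]^2}(1-\cos(\xi y+\eta x))\,dx\,dy\Big)\le e^{-c\theta\min\{1,\,\xi^2+\eta^2\}}.\tag{9}$$
By Fourier inversion, the supremum in (8) is at most $\int|\hat\phi(\xi)|\,\psi(\xi,0)\,d\xi$. Its expectation is $O(L^{-1/2})$, which proves (8).

For $S\in\mathcal S$, let $q_S$ be the density of $X(S)$ given $\mathcal M$. It has two uniform densities among its convolution factors, so it is 1-Lipschitz. Therefore $\mathrm E[I_S(t)\mid\mathcal M]=\ell_Sq_S(s)+O(\ell_S^2)$, and the errors add up to $O(L^2/N)$. By (4) and Fourier inversion, the sum in (7) equals
$$\frac{n}{4\pi^2N}\iint\hat\phi(\xi)\,e^{-\mathrm i\xi\Gamma_0-\mathrm i\eta s}\,\chi(\xi,\eta)\,d\xi\,d\eta+o(1),\tag{10}$$
where
$$\chi(\xi,\eta)=\sum_{S\in\mathcal S,\ S\cap F_a=\emptyset}G(S)\,\mathrm E\big[e^{\mathrm i\xi Y(S)+\mathrm i\eta X(S)}\mid\mathcal M\big].$$

The function $\chi$ is a product of one factor for $H$ and one factor for each other object. The factor for $H$ has modulus at most $\min\{1,4/\eta^2\}$, because at least two uniform sizes are averaged. Thus $|\chi|\le\psi\min\{1,4/\eta^2\}$. By (9), the region $\xi^2+\eta^2>K^2/\theta$ contributes to (10) a term whose expected modulus is $O(e^{-cK^2})+o(1)$.

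On the remaining disc, dropping the condition $S\in\mathcal S$ changes $\chi$ by $o_P(1)$ uniformly. What is left is $D_a$ times the characteristic function of a sum of independent vectors, one for each object outside $F_a$. Put
$$\bar Y=\sum_ip_iy_i,\qquad\bar X=\sum_ip_i\sigma_i\,\mathrm E[x_i\mid\mathcal M].$$
The mean of this sum is $(\bar Y,\bar X)+O_P(1)$. Its covariance matrix, divided by $\theta$, tends in probability to $\mathrm{diag}(\pi^2/3,1/3)$. This follows from the integrals of Section 2.3: the two signs cancel off the diagonal, and $H$ and $F_a$ account for $o_P(\theta)$. The third absolute moments add up to $O_P(\theta)$. Taylor expansion then gives, uniformly on the disc,
$$\chi(\xi,\eta)=D_a\exp\Big(\mathrm i\xi\bar Y+\mathrm i\eta\bar X-\frac\theta6(\pi^2\xi^2+\eta^2)\Big)+o_P(1).$$

Insert this in (10), and let first $n$ and then $K$ tend to infinity. We obtain (7) with
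$$\kappa=\frac{3n}{2\pi^2N\theta}\exp\Big(-\frac{3(\bar Y-\Gamma_0)^2}{2\pi^2\theta}-\frac{3\bar X^2}{2\theta}\Big).$$
The prefactor tends to a positive constant. By (2), $\bar Y-\Gamma_0=\bar Y+\ln Z-L=O_P(\sqrt L)$. Finally, $\bar X$ has mean $O(1)$ and variance $O(L)$. Hence $1/\kappa=O_P(1)$. □

We next use Theorem 1 of Arratia, Goldstein and Gordon [16], in the following form. Take finitely many indicators $I_\alpha$ with means $\pi_\alpha$. Suppose each $\alpha$ has a neighborhood $\mathcal N_\alpha\ni\alpha$ such that $I_\alpha$ is independent of the family of indicators outside $\mathcal N_\alpha$. Then
$$\Big|\mathrm P(\text{all }I_\alpha=0)-e^{-\sum_\alpha\pi_\alpha}\Big|\le\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\pi_\alpha\pi_{\alpha'}+\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\mathrm E\,I_\alpha I_{\alpha'}.\tag{11}$$

**Lemma 5.** *For $0<a\le a'\le\infty$,*
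$$m_a=L-\ln Z+O_P(1),\qquad \mathrm P(m_a=m_{a'})\to\exp\big(-c_0(1/a-1/a')\big).$$

**Proof.** Condition on $\mathcal M$, and call $S,S'\in\mathcal S$ neighbors if they share an object of $H$. The independence required in (11) holds. We show that the right side of (11), for the indicators $I_S(t)$, is $o_P(1)$. It is enough to show this for its expectation given $\mathcal E$.

After taking that expectation, each term is the probability that $(X(S),X(S'))$ falls in a rectangle of area $\ell_S\ell_{S'}$. In the first sum of (11), $X(S')$ is computed with an independent copy of the sizes in $H$. Call a pair *distant* if $S\setminus S'$ and $S'\setminus S$ both have at least $\theta/2$ elements.

For a distant pair, fix the sizes in $S\cap S'$. The two coordinates become independent, and each has density $O(L^{-1/2})$. By (4), the distant neighbors contribute at most
$$O(L)\sum_{S\cap S'\cap H\ne\emptyset}G(S)G(S')\,\phi(Y(S)-\Gamma_0)\,\phi(Y(S')-\Gamma_0).$$
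Fix the parts of $S$ and $S'$ in $H$ and apply (8) twice. Then apply (6). The contribution is $O(L)\,O_P(L^{-1})\,O_P(L^{-1/3})=o_P(1)$.

By (2) and Chernoff's bound, the other pairs w.h.p. have $G\otimes G$-measure at most $e^{-cL}$. We claim that each has probability at most $\ell_S\ell_{S'}$. There are three cases.

- In the first sum, the coordinates are independent given $\mathcal M$, with densities at most 1.
- In the second sum, suppose $S$ and $S'$ differ in a core object. Then some two core sizes enter $(X(S),X(S'))$ through a triangular matrix with diagonal entries $\pm1$, so the joint density is at most 1.
- If they differ only in the break object, the coordinates differ by $x_*$. For large $n$ they cannot both lie in their windows.

These pairs therefore contribute $O(L^2e^{-cL})$.

Now let $m'$ be the least loss of a feasible exchange that avoids $F_{a'}$ but meets $F_a$, with $m'=\infty$ if there is none. The sets $F_a$ and $F_{a'}$ are $\mathcal M$-measurable. Apply (11) to the indicators $I_S(t_1)$ of the exchanges competing for $m_a$, together with the indicators $I_S(t_2)$ of those competing for $m'$. The error is bounded by the one just estimated, with $t=\max\{t_1,t_2\}$. Lemma 4 gives
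$$\mathrm P(m_a>\Gamma_0+t_1,\ m'>\Gamma_0+t_2)=\mathrm E\exp\big(-\kappa D_ae^{t_1}-\kappa(D_{a'}-D_a)e^{t_2}\big)+o(1).$$
The same formula holds with the condition on $m'$ and the last term in the exponent omitted. Since $\kappa D_a$ and its inverse are $O_P(1)$, the first claim follows.

Pass to a subsequence along which $(\kappa,D_a,D_{a'})$ converges in law. Then $e^{m_a-\Gamma_0}$ and $e^{m'-\Gamma_0}$ converge jointly to conditionally independent exponential variables. Their rates are the limits of $\kappa D_a$ and $\kappa(D_{a'}-D_a)$, and the first rate is positive. Hence
$$\mathrm P(m_a=m_{a'})=\mathrm P(m_a\le m')=\mathrm E[D_a/D_{a'}]+o(1).$$
By the Poisson generating functional, $\mathrm E[D_a/D_{a'}]=\exp(-\mathrm E\sum_{F_a\setminus F_{a'}}p_i)$. Equation (3) completes the proof. □

**Theorem 6.** *For uniform instances of fixed load $\beta\in(0,1/2)$, the difference between the fractional and the integer optimum equals*
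$$\frac{3\ln^2n}{2\pi^2\omega_0\,n}\left(1+\frac{\sqrt{6\zeta(3)}}{\pi}\cdot\frac{\Xi_n}{\sqrt{\ln n}}\right),\qquad\omega_0=\min\{1,\sqrt{6\beta}\},$$
*where $\Xi_n$ converges in law to a standard Gaussian variable. The optimal filling differs from $U_0$ in $(6\ln2/\pi^2+o_P(1))\ln n$ objects.*

**Proof.** By Lemma 5 and (2), w.h.p. $m_\infty<L$. A feasible exchange that uses an object of cost above $L^2$ has loss above $L^2$. So, by (1), w.h.p. the gap is $\theta m_\infty/(n\omega)$. Here $\omega=\omega_0+O_P(n^{-1/2})$ and $m_\infty=L-\ln Z+O_P(1)$.

The Poisson sum $\ln Z$ has bounded terms, mean $L/2+O(1)$ and variance $\theta\zeta(3)/2+o(1)$. It is therefore asymptotically Gaussian, which gives the first claim.

For fixed $\varepsilon>0$, the exchanges with $\big||S|-2\theta\ln2\big|>\varepsilon L$ w.h.p. have $G$-measure at most $e^{-cL}$, by (2) and Chernoff's bound. By (5), w.h.p. none of them is optimal. □

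## 4. Dimensioning the strength for tying

**Theorem 7.** *Consider uniform instances of fixed load $\beta\in(0,1/2)$. Let $\gamma_B/\ln^2n\to a_B$ and $\gamma_A/\ln^2n\to a_A$, where $0\le a_B\le a_A\le\infty$ and $a_A>0$. Then*
$$\mathrm P(\text{B loses a contest})\to1-\exp\Big(-\frac{3}{8\pi^2}\Big(\frac1{a_B}-\frac1{a_A}\Big)\Big),$$
*with $1/0=\infty$ and $1/\infty=0$. In particular, the least strength $\gamma^*$ at which Sahni's algorithm returns the optimum satisfies, for every $a>0$,*
$$\mathrm P(\gamma^*\le a\ln^2n)\to e^{-3/(8\pi^2a)}.$$

**Proof.** Let $\gamma/L^2\to a\in(0,\infty)$, and let $\Gamma_\gamma$ be the loss of the filling returned with strength $\gamma$. We show that, for fixed $0<\delta<a$, w.h.p.
$$m_{a+\delta}\le\Gamma_\gamma\le m_{a-\delta}.\tag{12}$$

Let $R_a=\{i:\sigma_i=-1,\ y_i\le T_ax_i\}$. These are the least efficient objects of $U_0$. They belong to the core, because $T_a=O(L)$ and sizes in $U_0$ are at most 1. In the local model $|R_a|$ is Poisson with mean $\theta T_a/2=aL^2$. Also, every exchange with $Y(S)\le L$ satisfies
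$$|S|\le L+\#\{i:y_i\le1\}=O_P(L).\tag{13}$$

For the upper bound in (12), let $S$ attain $m_{a-\delta}$, which w.h.p. is below $L$. Take as seed $R_{a-\delta}\setminus S$ together with the objects of sign $+1$ in $S$. By (13), this seed w.h.p. has at most $\gamma$ objects. The rest of the filling described by $S$ is $U_0\setminus R_{a-\delta}$. These are the most efficient objects of the instance, so the scan inserts all of them. Thus $\Gamma_\gamma\le m_{a-\delta}$.

For the lower bound, let $S$ be the exchange of the returned filling. By the upper bound, w.h.p. $Y(S)\le L$. Suppose $S$ meets $F_{a+\delta}$. Then the most efficient missing object $j$ lies in $F_{a+\delta}$, and all of $R_{a+\delta}$ comes after it in the scan. Object $j$ did not fit when it was scanned. So the objects inserted later have total size less than $x_j\le1$.

At most $L^{1/2}$ of these objects have size above $L^{-1/2}$. The number of objects of size at most $L^{-1/2}$ in $R_{a+\delta}$ has mean $(a+\delta)L$. The scan therefore inserted only $O_P(L)$ objects of $R_{a+\delta}$. By (13), all but $O_P(L)$ objects of $R_{a+\delta}$ are in the filling. The seed must then have at least $(a+\delta)L^2-O_P(L)$ objects, which w.h.p. exceeds $\gamma$. This proves (12).

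By Lemma 5, the limit of $\mathrm P(m_{a+\delta}\ne m_{a-\delta})$ tends to 0 with $\delta$. Hence w.h.p. $\Gamma_\gamma=m_a$. If $\gamma/L^2\to\infty$, then w.h.p. $m_\infty\le\Gamma_\gamma\le m_a$ for each fixed $a$, and Lemma 5 gives $\Gamma_\gamma=m_\infty$ w.h.p.

For $a_B>0$, the defeat probability is thus $\mathrm P(m_{a_B}\ne m_{a_A})+o(1)$, and Lemma 5 applies. The case $a_B=0$ follows by monotonicity in the strength. For the last claim take $\gamma_A=n$. □

The optimum exchanges only $\Theta(\ln n)$ objects, yet a strength of order $\ln^2n$ is needed. The cause is the set $F_a$. A light object can be very efficient and still cheap to remove. To keep it out, the seed must contain nearly all the objects ranked between it and the break object.

**Corollary 8.** *Play the knapsack game on uniform instances of fixed load $\beta\in(0,1/2)$, with $\gamma_A/\ln^2n\to a_A\in(0,\infty]$. Fix $\varepsilon\in(0,1)$. Put $u(a)=1-e^{-c_0(1/a-1/a_A)}$, and let $a_\varepsilon$ solve $u(a_\varepsilon)=\varepsilon$. The number $M$ of contests played until B's defeat probability is at most $\varepsilon$ satisfies*
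$$\frac{M}{\ln^2n}\to\int_0^{a_\varepsilon}\frac{da}{u(a)}\quad\text{in probability.}$$

**Proof.** Let $u_n(\gamma)$ be the defeat probability at strength $\gamma$. It is nonincreasing in $\gamma$, and $u$ decreases strictly from 1 to 0 on $(0,a_A)$. By Theorem 7, the least $\gamma$ with $u_n(\gamma)\le\varepsilon$ is $(a_\varepsilon+o(1))L^2$.

The variable $M$ is the sum, over the smaller strengths, of independent geometric variables with means $1/u_n(\gamma)<1/\varepsilon$. By bounded convergence, $\mathrm EM/L^2$ tends to the integral. The variance of $M$ is $O(L^2)$. □

As $\varepsilon\to0$, the integral is asymptotic to $c_0/(2\varepsilon^2)$ when $a_A=\infty$, and to $(a_A^2/c_0)\ln(1/\varepsilon)$ when $a_A<\infty$. So the limit learning curve decays like an inverse square root against an exact opponent, and exponentially when $a_A$ is finite.

## 5. Counting the Pareto-optimal fillings

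We now let the capacity vary. A filling is *Pareto-optimal* if no other filling is both lighter and more profitable. Let $Q_n$ be the number of such fillings for $n$ independent uniform objects.

The quadratic bound of [9] charges each Pareto-optimal filling to an object that its predecessor lacks. If the charge is divided equally among all such objects, the argument becomes an identity.

Let $U_b$ be the most profitable filling of weight at most $b$, and $V_v$ the lightest filling of profit at least $v$. Define
$$J(b)=\int\frac{\mathbf 1\{b-w(V_v)\in[0,1],\ z(U_b)-v\in[0,1]\}}{1+|V_v\setminus U_b|}\,dv.\tag{14}$$
Note that $J(b)\le1$, and that $J(b)=0$ for $b>1+\sum_iw_i$.

**Lemma 9.** $\ \mathrm EQ_{n+1}=1+(n+1)\,\mathrm E\int_0^\infty J(b)\,db.$

**Proof.** List the Pareto-optimal fillings of $n+1$ objects by increasing weight. For each consecutive pair, divide one unit equally among the objects that belong to the second filling and not to the first. In total $Q_{n+1}-1$ units are distributed. By symmetry, it suffices to compute the expected amount received by the last object $o=(w,z)$.

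Two fillings are consecutive in the list exactly when the following conditions hold:

- the first is lighter and less profitable than the second;
- no filling is both lighter than the second and more profitable than the first.

Apply this to $U$ and $V\cup\{o\}$, where $U$ and $V$ consist of the first $n$ objects. Put $b=w(V)+w$ and $v=z(U)-z$. The inequality $w(U)<b$, together with the second condition for fillings without $o$, says that $U=U_b$. The inequality $z(V)>v$, together with the second condition for fillings containing $o$, says that $V=V_v$.

When both hold, $o$ receives $1/(1+|V\setminus U|)$. For each pair $(U,V)$, integrate over $(w,z)\in[0,1]^2$ and change variables to $(b,v)$. Summing over the pairs gives $\int J(b)\,db$. □

We shall find that $J$ is typically of order $1/L$. Exceptional events must therefore have probability $o(1/L)$, which Lemma 5 does not provide. The next lemma is less precise but has the required confidence. Like the argument of [17] for subset sums, it follows the measure of the set of reachable targets.

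**Lemma 10.** *Fix $t\in[-3,3]$. With probability $1-O(L^{-1.2})$, uniformly in $t$, the Poisson core contains a set $S$ with*
$$Y(S)\le L/2+2L^{0.9},\qquad t-1/n\le X(S)\le t.$$

**Proof.** We use three independent parts of the core, with costs in $[0,L^{0.1}]$, $(L^{0.1},2L^{0.1}]$ and $(2L^{0.1},L^{0.9}]$.

*First part.* Put $\lambda=1-L^{-0.2}$. On the subsets of this part consider the probability measure $G'(S)=e^{-\lambda Y(S)}/Z'$. As in Section 2.3, the following hold except with probability $O(e^{-cL^{0.2}})$:

- $\ln Z'=L/(2\lambda)+O(L^{0.6})$;
- under $G'$, $Y$ has mean $L/(2\lambda^2)+O(L^{0.6})$ and variance $O(L)$;
- under $G'$, $X$ has mean $O(L^{0.6})$ and variance $O(L)$.

The first two properties depend only on $\mathcal E$. Let $\mathcal T$ be the family of sets $S$ for which $Y(S)$ is within $L^{0.6}$ of its $G'$-mean. Then $G'(\mathcal T)=1-o(1)$. Every $S\in\mathcal T$ has $Y(S)\le L/2+O(L^{0.8})$ and
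$$-\ln G'(S)\ge L/\lambda-O(L^{0.6})\ge L.$$
Define
$$f(v)=n\sum_{S\in\mathcal T}G'(S)\,\mathbf 1\{v-1/n\le X(S)\le v\}.$$
For $S\ne S'$, the difference $X(S)-X(S')$ has density at most 1 given $\mathcal E$. Hence
$$\mathrm E\Big[\int f^2\,\Big|\,\mathcal E\Big]\le n\sum_{S\in\mathcal T}G'(S)^2+2\le3.$$
So $\int f^2\le L^{1.2}$, except with probability $O(L^{-1.2})$.

By Chebyshev's inequality, $f$ has integral at least $1/2$ over an interval of length $O(\sqrt L)$ at distance $O(L^{0.6})$ from the origin. By Cauchy–Schwarz, the set $\{f>0\}$ has measure at least $L^{-1.2}/4$ in that interval. It therefore has measure at least $cL^{-1.7}$ in some closed unit interval $I$ at distance $O(L^{0.6})$ from the origin.

*Second part.* Except with probability $O(e^{-cL})$, this part has at least $L$ objects of size at least $1/2$ for each sign. Add objects of the suitable sign one at a time, until their signed total $\Sigma$ satisfies $t-\Sigma\in I$. Steps of length at most 1 cannot jump over $I$. This uses $O(L^{0.6})$ objects, of total cost $O(L^{0.7})$.

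*Third part.* The signed sizes $\sigma x$ form a Poisson process on $[-1,1]$ of constant intensity at least $cL^{1.9}$. Except with probability $e^{-cL^{0.2}}$, one of these objects satisfies $f(t-\Sigma-\sigma x)>0$.

Take this object, the objects chosen in the second part, and a member of $\mathcal T$ that makes $f$ positive at that point. Their union is the required set. □

**Theorem 11.** *For $n$ objects with independent weights and profits, uniform on $[0,1]$,*
$$\mathrm EQ_n=\Big(\frac{\pi^2}{9}+o(1)\Big)\frac{n^2}{\ln n}.$$

**Proof.** By Lemmas 9 and 3(ii),
$$\mathrm EQ_{n+1}=n(n+1)\int_0^\infty\frac{\omega^3}{3}\,\mathrm E_rJ\;dr+O(n).$$
Since $J\le1$, the slopes outside $[L^{-2},L^2]$ contribute $O(L^{-2})$ to the integral. We prove that, uniformly over the other slopes,
$$\mathrm E_rJ=\frac{r\omega}{\theta}+o(1/L).\tag{15}$$
As $\int_0^\infty r\omega^4dr=1$, this gives $\mathrm EQ_{n+1}\sim n^2/(3\theta)$, which is the claim. For these slopes $n^{1-o(1)}\le N\le n$. By Lemma 3(i), we may treat the core as Poisson at a cost $O(n^{-1/2})$ in probability.

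*The numerator of (14).* Substitute $v=z_{\rm LP}-r\omega h$. Only $h\ge0$ contributes. By (1), an exchange $S'$ reaches profit $v$ exactly when
$$Y(S')\le N\,(X(S')-s+h).\tag{16}$$
Let $S$ and $S_h$ be the exchanges of $U_b$ and $V_v$. Put $\ell=L/2+2L^{0.9}+1$. Call $h\in[0,2]$ *regular* if
$$\Gamma(S)\le\ell\qquad\text{and}\qquad N\,(X(S_h)-s+h)\le\ell.$$

Lemma 10 with $t=s$ provides a feasible exchange of loss at most $\ell$. With $t=s-h+\ell/N$, it provides an exchange $S'$ with $Y(S')\le\ell-1\le N(X(S')-s+h)\le\ell$. This exchange satisfies (16), so $X(S_h)\le X(S')$. Thus each fixed $h\in[0,2]$ is regular with probability $1-O(L^{-1.2})$.

For regular $h$ we have
$$Y(S),\,Y(S_h)\le\ell,\qquad s-X(S)\in[0,\ell/N],\qquad X(S_h)-s+h\in[0,\ell/N].\tag{17}$$
In particular, both exchanges use only the core and the break object. The two quantities tested in (14) satisfy
$$\frac{b-w(V_v)}{\omega}\in[h-\ell/N,\,h],\qquad \frac{z(U_b)-v}{r\omega}\in[h-\ell/N,\,h].$$
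Since $\max\{\omega,r\omega\}=1$, the indicator equals 1 for regular $h\in[\ell/N,1]$ and 0 for regular $h>1+\ell/N$. Both quantities are nondecreasing in $h$. So, if 2 is regular, the indicator vanishes for all $h\ge2$. If 2 is not regular, we use $J\le1$. Therefore
$$\mathrm E_rJ=r\omega\,\mathrm E_r\int_0^1\frac{\mathbf 1\{h\text{ regular}\}}{1+|V_v\setminus U_b|}\,dh+O(L^{-1.2}).\tag{18}$$

*The denominator.* For an ordered pair of exchanges, let $d$ be the number of objects that lie in the second filling and not in the first. Under $G\otimes G$, $d$ is a sum of independent Bernoulli variables with means $p_i(1-p_i)$, whatever the signs are. Fix $\varepsilon\in(0,1/2)$ and call the pair *deviant* if $|d-\theta|>\varepsilon\theta$.

By (2) and Chernoff's bound, outside an event of probability $o(1/L)$ determined by the core, we have $Z\le n^{1/2+o(1)}$ and the deviant pairs have $G\otimes G$-measure at most $2n^{-c\varepsilon^2}$. A pair whose total costs are both at most $\ell$ has measure at least $(Ze^\ell)^{-2}\ge n^{-2-o(1)}$. So at most $n^{2-c\varepsilon^2+o(1)}$ such pairs are deviant.

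Given the core and $x_*$, a fixed pair satisfies (17) only for $(s,h)$ in a set of area at most $(\ell/N)^2=n^{-2+o(1)}$. The density of $(x_*,s)$ is at most 3. Hence the expected measure of the regular $h$ for which $(S,S_h)$ is deviant is at most $n^{-c\varepsilon^2+o(1)}+o(1/L)$.

For all other regular $h$, the number $|V_v\setminus U_b|$ lies between $(1-\varepsilon)\theta$ and $(1+\varepsilon)\theta$. Insert this in (18) and let $\varepsilon\to0$ to obtain (15). □

The Nemhauser–Ullmann algorithm lists the Pareto-optimal fillings of the first $j$ objects for $j=1,\dots,n$. When the objects are processed in the order in which they were drawn, Theorem 11 shows that the expected total length of these lists is $(\pi^2/27+o(1))\,n^3/\ln n$.

## 6. Conclusions

On uniform instances the reward of B's effort has an explicit limit law. It has no sharp threshold, it lives on the scale $\ln^2n$, and it does not depend on the load. One product measure on the objects near the break object accounts for this law, for the integrality gap and for the size of the Pareto curve. It also locates the logarithm missing from the conjecture of [10]: a typical step along the curve brings in about $3\ln n/\pi^2$ objects at once.

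Our results concern uniform weights and profits, and we claim no rate of convergence. The following questions remain open:

- the game when both strengths are $o(\ln^2n)$;
- the concentration of $Q_n$ around its mean;
- other distributions of the objects, and knapsacks with several constraints.
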